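\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\fl}{fl}

\title{Square Root Error Bounds for Sequential Summation of Fixed Data Under Round to Nearest and One Random Scale Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic bounds for floating point summation assume that roundoff errors are zero-mean random variables. We prove bounds of this kind for deterministic round to nearest, in binary arithmetic without overflow or underflow. The vector $x\in\R^n$ is arbitrary and fixed. The only random quantity is the unit of measurement: all summands are multiplied by one number $t$, uniform in $[1,2]$.

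Let $u$ be the unit roundoff, and let $\nu$ be the largest number of nonzero $|x_k|$ in an interval of length $4u\|x\|_1$. For all $n\ge2$ and all $u$, the root mean square error of sequential summation is $O(u\sqrt{\nu n}\,\log n\,\|x\|_1)$. So, up to the logarithm, Wilkinson's square root rule can fail in a typical unit only when many summands nearly coincide in magnitude. The factor $\log n$ improves to $\log\log n$ provided the Riemann zeta function has no zeros in some half-plane $\Re s>\theta$ with $\theta<1$, which is the main theorem of a recent preprint. This order is attained by explicit vectors when $u\le n^{-4}$ and $\nu\le\sqrt n$. We also give a bound in terms of partial sums, treat positive summands that grow at separated rates with a parameter, and show that the sub-Gaussian tails of the usual model do not hold in this setting.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 65G50, 11K38, 42A20

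\section{Introduction}

\paragraph{Background}
Adding $n$ numbers one after another can produce an error of order $nu\|x\|_1$. Wilkinson's rule of thumb \cite{Wilkinson} predicts $\sqrt n\,u\|x\|_1$ instead. Rhyne \cite{Rhyne} models the roundoffs as independent zero-mean random variables and obtains bounds whose leading term is at most
\begin{equation}\label{eq:model}
\sqrt{2\log(2/\delta)}\;u\sqrt n\,\|x\|_1,
\end{equation}
with failure probability $\delta$. He points out that actual roundoffs are not random. He also finds an experiment that violates one of his bounds, and asks whether the low precision or the bound is to blame. This raises the question that we study: for which vectors does round to nearest obey the square root rule?

\paragraph{Other Work}
Bounds under stochastic models of roundoff are given by Higham and Mary \cite{HM19,HM20} and by Ipsen and Zhou \cite{IZ}. Hallman and Ipsen \cite{HI} prove bounds to all orders in terms of partial sums. The mean independence assumed there holds for stochastic rounding \cite{CHM}, but not in general for round to nearest; see also Kahan's criticism \cite{Kahan}. The recent second-moment theory of Sao et al.\ \cite{Sao} treats round to nearest by empirical calibration. Constantinides et al.\ \cite{CDRS} compute rigorous error bounds for given programs with random inputs. We know of no earlier square root bound for round to nearest in which the ratios of the summands are fixed and otherwise subject only to a spacing condition.

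Our analysis leads to sums of dilated sawtooth functions. For integer frequencies their largest mean square was found by G\'al \cite{Gal}, with weighted and maximal versions by Aistleitner, Berkes and Seip \cite{ABS} and by Lewko and Radziwi\l\l{} \cite{LR}. From \cite{LR} we take the splitting of a Fourier series by largest prime factor and the use of high moments of prime sums. Aistleitner, El-Baz and Munsch \cite{AEM} use the zeta function for a related problem with real frequencies.

\paragraph{Contributions}
We fix $x$ and sum $tx_1,\dots,tx_n$ with $t$ uniform in $[1,2]$. Powers of two only shift exponents, so this interval represents every choice of unit. With $\nu$ as in the abstract, our main result (Theorem~\ref{thm:main}) is
\begin{equation}\label{eq:intro}
\Big(\E\Big|\text{computed sum}-t\sum_k x_k\Big|^2\Big)^{1/2}\le C\,L_n\,u\sqrt{\nu n}\,\|x\|_1 .
\end{equation}
It holds for all $x$, $n$ and $u$, with no higher order terms. Throughout the paper one may take $L_n=\log(n+16)$. One may take $L_n=\log\log(n+16)$ under the hypothesis
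\begin{equation}\tag{Z}\label{eq:Z}
\text{there is a $\theta<1$ such that $\zeta(s)\ne0$ for $\Re s>\theta$.}
\end{equation}
The preprint \cite{QRH} gives a proof of \eqref{eq:Z} with $\theta=7/8$. We have not checked that proof, so we keep \eqref{eq:Z} as an explicit hypothesis. It is used only to reduce $L_n$.

Theorem~\ref{thm:lower} shows, without \eqref{eq:Z}, that both $\sqrt\nu$ and $\log\log n$ are needed when $u\le n^{-4}$ and $\nu\le\sqrt n$. Theorem~\ref{thm:partial} gives a bound in terms of partial sums for $nu\le1$, and Theorem~\ref{thm:family} replaces scaling by other one-parameter families of positive summands.

The proof has two steps. We first show that the error equals a sum of sawtooth functions of $t$, in which no term depends on earlier roundoffs, plus a small remainder. We then extend G\'al's bound, under \eqref{eq:Z}, to separated real frequencies and to terms restricted to arbitrary intervals (Theorem~\ref{thm:saw}).

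\section{Floating Point Arithmetic}

Let $u\le1/4$ be a power of two. The floating point numbers are the numbers $m2^j$ with $m,j\in\mathbb Z$ and $|m|<1/u$. The map $\fl$ rounds to nearest, with any fixed rule for ties. The spacing of the floating point numbers at $v$ is
\[
h(v)=2u\,2^{\lfloor\log_2|v|\rfloor},\qquad h(0)=0,
\]
so $u|v|\le h(v)\le2u|v|$. A floating point number $v$ is an integer multiple of $h(v)$. For any real $v$, the number $\fl(v)$ is a multiple of $h(v)$ nearest to $v$. We also have
\begin{equation}\label{eq:fl}
|\fl(v)-v|\le u|v|,\qquad |\fl(a+v)-(a+v)|\le|v|\quad\text{if }a=\fl(a).
\end{equation}

Write $\ee(v)=\exp(2\pi iv)$. The error in rounding to the nearest integer is the sawtooth function
\[
\psi(v)=\lfloor v+\tfrac12\rfloor-v .
\]
Its partial Fourier sums satisfy
\begin{equation}\label{eq:fourier}
\psi_N(v)=\frac1\pi\Im\sum_{m=1}^N\frac{(-1)^m}{m}\ee(mv),\qquad \int_0^1|\psi-\psi_N|^2\le\frac1N .
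\end{equation}

\section{Deterministic Bounds}

\paragraph{Assumptions}
We allow the summands to be functions $X_k(t)$ of $t\in[1,2]$. Fix $K\ge1$. Call a $C^1$ function $f$ \emph{regular} if $f\equiv0$, or if $f$ has no zeros and $1/K\le f'/f\le K$. We assume that all $X_k$ and all their partial sums are regular. The adder receives measurable approximations $\hat x_k(t)$ with
\begin{equation}\label{eq:input}
|\hat x_k-X_k|\le Ku|X_k|.
\end{equation}
The remaining notation is collected below.

\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Quantity}&\textbf{Definition}\\
\hline
Exact partial sums & $Z_k=X_1+\dots+X_k$\\
Computed partial sums & $\hat z_0=0$, \ $\hat z_k=\fl(\hat z_{k-1}+\hat x_k)$\\
Errors & $\Delta_k=\hat z_k-Z_k$\\
Values at $t=1$ & $x_k=X_k(1)$, \ $z_k=Z_k(1)$\\
Sizes & $S=\sum_{k}|x_k|$, \ $W=\sum_k|z_k|\le nS$\\
\hline
\end{tabular}
\end{center}

The \emph{scaled case} is $X_k(t)=tx_k$ with $K=3$, where $x\in\R^n$ is any nonzero vector. Condition \eqref{eq:input} allows $\hat x_k=\fl(tx_k)$. For an inner product with $x_k=a_kb_k$, it allows $\hat x_k=\fl(\fl(ta_k)b_k)$, and also the unrounded product $\fl(ta_k)b_k$ of a fused multiply-add.

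We write $A\lesssim B$ for $A\le CB$, where $C$ depends only on $K$, and on $\theta$ when \eqref{eq:Z} is used. A regular function satisfies $|f(1)|\le|f(t)|\le e^K|f(1)|$.

\begin{lemma}\label{lem:det}
For all $t$ we have $|\Delta_n|\lesssim S$. If $nu\le1$, then $|\Delta_k|\lesssim uW$ for all $k$ and $t$.
\end{lemma}

\begin{proof}
The second inequality in \eqref{eq:fl} gives $|\Delta_k-\Delta_{k-1}|\le|\hat x_k-X_k|+|\hat x_k|\lesssim|x_k|$, which proves the first claim. The first inequality gives
\begin{equation}\label{eq:step}
|\Delta_k-\Delta_{k-1}|\le u|\Delta_{k-1}|+Cu(|x_k|+|z_k|).
\end{equation}
Iterate this, and use $(1+u)^n\le e$ and $|x_k|\le|z_k|+|z_{k-1}|$.
\end{proof}

While the exponent of the running sum stays fixed, an addition simply rounds the new summand to a fixed grid. This familiar fact underlies reproducible summation \cite{DN}. It suggests the definitions
\[
H_k=h(Z_k),\qquad \Phi_k=H_k\,\psi(X_k/H_k),\qquad F=\sum_{k=1}^n\Phi_k,\qquad R=\Delta_n-F,
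\]
with $\Phi_k=0$ if $z_k=0$. The function $F$ involves exact quantities only.

\begin{lemma}\label{lem:exact}
Fix $t$ and $k$ with $Z_k\neq0$. Suppose that $h(\hat z_{k-1})=h(\hat z_{k-1}+\hat x_k)=H_k$, and that the closed interval between $X_k$ and $\hat x_k$ contains no point of $H_k(\mathbb Z+\frac12)$. Then $\Delta_k-\Delta_{k-1}=\Phi_k$.
\end{lemma}

\begin{proof}
The number $\hat z_{k-1}$ is a multiple of $H_k$, so $\hat z_k-\hat z_{k-1}$ is a multiple of $H_k$ nearest to $\hat x_k$. By the second hypothesis this multiple is unique, and it is also the one nearest to $X_k$. Hence it equals $X_k+\Phi_k$.
\end{proof}

\section{Background Information}

From now on $t$ is uniform in $[1,2]$ and $\|f\|=(\E|f(t)|^2)^{1/2}$. Real numbers $\lambda_k$ are \emph{separated} if $|\lambda_j-\lambda_k|\ge1$ for $j\ne k$. We need two known estimates, and include their short derivations. The first is a form of Montgomery's maximal large sieve \cite{Montgomery}.

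\begin{lemma}\label{lem:sieve}
For finitely many separated $\lambda_k$, intervals $I_k\subseteq[1,2]$ and complex $a_k$,
\[
\Big\|\sum_ka_k\one_{I_k}(t)\,\ee(\lambda_kt)\Big\|\lesssim\|a\|_2 .
\]
\end{lemma}

\begin{proof}
For $f\in L^2[1,2]$ let $f^*(\lambda)=\sup_I|\int_If(t)\ee(\lambda t)\,dt|$, where $I$ ranges over subintervals. The Carleson--Hunt theorem \cite[Chapter 6]{Grafakos} states that $\|f^*\|_{L^2(\R)}\lesssim\|f\|$. Put $g_k(\lambda)=\int_{I_k}f(t)\ee(\lambda t)\,dt$. Then
\[
|g_k(\lambda_k)|\le\int_{\lambda_k-1/2}^{\lambda_k+1/2}(|g_k|+|g_k'|)\le\int_{\lambda_k-1/2}^{\lambda_k+1/2}\big(f^*+2\pi(tf)^*\big).
\]
These ranges of integration do not overlap. Hence $\sum_k|g_k(\lambda_k)|^2\lesssim\|f\|^2$, and the lemma follows by duality.
\end{proof}

Taking $I_k=[1,2]$ and changing the phases of the $a_k$ gives, for every real $b$,
\begin{equation}\label{eq:unit}
\int_b^{b+1}\Big|\sum_ka_k\ee(\lambda_kv)\Big|^2dv\lesssim\|a\|_2^2 .
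\end{equation}

The letter $p$ always denotes a prime.

\begin{lemma}\label{lem:primes}
Assume \eqref{eq:Z}, without loss of generality with $\theta\ge1/2$, and let $\beta=(1+\theta)/2$. For $v\ge3$ and $|\tau|\ge1$,
\[
\Big|\sum_{p\le v}p^{i\tau}\log p\Big|\lesssim\frac v{|\tau|}+v^\beta\log^2(v|\tau|).
\]
\end{lemma}

\begin{proof}
For $\beta\le\Re s\le2$ we have \cite[Lemma 12.1]{MV}
\[
\frac{\zeta'}{\zeta}(s)+\frac1{s-1}=\sum_{|\Im\rho-\Im s|\le1}\frac1{s-\rho}+O\big(\log(|\Im s|+4)\big),
\]
where the sum runs over $O(\log(|\Im s|+4))$ zeros $\rho$. By \eqref{eq:Z} each term is bounded, so the right side is $O(\log(|\Im s|+4))$.

Choose $U\in\{v,v+2\}$ with $|U-|\tau||\ge1$. Apply Perron's formula to $-\frac{\zeta'}{\zeta}(s-i\tau)$ on $\Re s=1+1/\log v$, truncated at height $U$. The truncation error is $O(\log^2v)$. Move the contour to $\Re s=\beta$. The pole at $1+i\tau$, if it is crossed, contributes at most $v/|\tau|$. The three new sides contribute $O(v^\beta\log^2(v|\tau|))$. Removing the higher prime powers costs $O(\sqrt v\log v)$.
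\end{proof}

\section{Probabilistic Bounds}

\subsection{The remainder}
Lemma~\ref{lem:exact} does not apply near a change of exponent or near a tie. We show that these steps contribute little on average, whatever the signs of the data.

\begin{lemma}\label{lem:rem}
If $nu\le1$, then
\[
\E|R|\lesssim uS+nu^2W\qquad\text{and}\qquad\|R\|\lesssim uS\sqrt{n(1+n^2u)} .
\]
\end{lemma}

\begin{proof}
Let $r_k=\Delta_k-\Delta_{k-1}-\Phi_k$, so that $R=\sum_kr_k$. By Lemma~\ref{lem:det} there is a constant $C\ge1$ such that, for every $t$, both $\hat z_{k-1}$ and $\hat z_{k-1}+\hat x_k$ lie within
\[
d_k=C(|x_k|+uW)
\]
of $Z_k$. From \eqref{eq:step} and $|\Phi_k|\le H_k/2$ we get $|r_k|\lesssim u(d_k+|z_k|)$.

We claim that $\E|r_k|\lesssim ud_k$. This is clear if $|z_k|\le2d_k$. If $x_k=0$, then $r_k=0$. So assume $|z_k|>2d_k$ and $x_k\ne0$. Put $\eta=Ke^Ku|x_k|$, and consider the events
\begin{align*}
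\mathcal A&=\{\text{$|Z_k|$ is within $d_k$ of a power of two}\},\\
\mathcal B&=\{\text{$|X_k|$ is within $\eta$ of a positive point of $H_k(\mathbb Z+\tfrac12)$}\}.
\end{align*}
Outside $\mathcal A\cup\mathcal B$, Lemma~\ref{lem:exact} gives $r_k=0$.

If $f\not\equiv0$ is regular, the density of $|f(t)|$ is at most $K/|f(1)|$. Only the $O(1)$ powers of two in $[|z_k|/2,(e^K+1)|z_k|]$ matter for $\mathcal A$. Therefore $\Pr(\mathcal A)\lesssim d_k/|z_k|$.

The function $H_k$ takes $O(1)$ values $H$, each at least $u|z_k|$. For any $b>0$, the interval $(0,b]$ contains at most $2b/H$ points of $H(\mathbb Z+\frac12)$. So $O(|x_k|/H)$ such points matter for $\mathcal B$. Each is approached within $\eta$ with probability at most $2\eta K/|x_k|\lesssim u$. Therefore $\Pr(\mathcal B)\lesssim|x_k|/|z_k|\le d_k/|z_k|$.

In the present case $|r_k|\lesssim u|z_k|$, so the claim follows. Summing over $k$ gives the first bound. Finally, $|R|\le|\Delta_n|+|F|\lesssim uW$ for all $t$. The second bound follows from $\|R\|^2\le\sup|R|\cdot\E|R|$ and $W\le nS$.
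\end{proof}

\subsection{Sums of sawtooth functions}
The inequality in this subsection takes the place of Azuma's inequality. Its main ingredient says that harmonics with a large prime factor are negligible.

\begin{lemma}\label{lem:rough}
Assume \eqref{eq:Z}. Let $N\ge16$ be an integer and $Y=(\log N)^{8/(1-\beta)}$. Let $\mathcal M$ be the set of positive integers $m\le N$ that have a prime factor larger than $Y$, and put
\[
r(v)=\sum_{m\in\mathcal M}\frac{(-1)^m}m\ee(mv).
\]
Then for at most $N$ separated numbers $\lambda_k\ge1$ and any $a_k$,
\[
\Big\|\sum_ka_kr(\lambda_kt)\Big\|\lesssim\frac{\|a\|_2}{\log N}.
\]
\end{lemma}

\begin{proof}
We may assume $Y<N$, since otherwise $r=0$. Note that $Y\ge\log^{16}N$. Put $\ell=2\lceil\log N\rceil$ and $\Lambda=N^{2\ell}$. By the triangle inequality it suffices to treat the following two cases.

\medskip\noindent\emph{Case 1: all $\lambda_k>\Lambda$.}
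The indicator of $[1,2]$ is bounded by a multiple of a shifted Fej\'er kernel, whose Fourier transform is bounded and supported in $[-1,1]$. Hence
\[
\Big\|\sum_ka_kr(\lambda_kt)\Big\|^2\lesssim\sum_{j,k}|a_j||a_k|Q_{jk},\qquad
Q_{jk}=\sum_{\substack{m,m'\in\mathcal M\\|m\lambda_j-m'\lambda_k|\le1}}\frac1{mm'}.
\]
The matrix $Q$ is symmetric and $\ell$ is even, so $\|Q\|_2^\ell\le\operatorname{tr}Q^\ell$. The trace is a sum over closed walks $k_0,\dots,k_\ell=k_0$ with labels $(m_i,m_i')$ such that $|m_i\lambda_{k_{i-1}}-m_i'\lambda_{k_i}|\le1$. Since $m_i'>2$ and the $\lambda_k$ are separated, $k_0$ and the labels determine the walk.

Each ratio $m_i\lambda_{k_{i-1}}/(m_i'\lambda_{k_i})$ is within $1/\Lambda$ of $1$. Multiplying around the walk gives
\[
\Big|\frac{m_1\cdots m_\ell}{m_1'\cdots m_\ell'}-1\Big|\le\frac{2\ell}\Lambda<N^{-\ell}.
\]
Both products are integers no larger than $N^\ell$, so they are equal. Thus
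\[
\operatorname{tr}Q^\ell\le N\sum_{\substack{m_i,m_i'\in\mathcal M\\\prod m_i=\prod m_i'}}\ \prod_{i=1}^\ell\frac1{m_im_i'}.
\]
Write $m_i=l_ip_i$ and $m_i'=l_i'p_i'$ with primes in $(Y,N]$. Let $b(q)$ be $1/q$ times the number of ordered $\ell$-tuples of such primes with product $q$. When the $l_i$ and $l_i'$ are fixed, the products $q=\prod p_i$ and $q'=\prod p_i'$ determine each other. By the Cauchy--Schwarz inequality, the sum of $b(q)b(q')$ over these pairs is at most
\[
\sum_qb(q)^2\le\ell!\Big(\sum_{p>Y}p^{-2}\Big)^\ell\le(2\ell/Y)^\ell.
\]
The sums over the $l_i$ and $l_i'$ contribute at most $(1+\log N)^{2\ell}$. As $N^{1/\ell}\le e$, we obtain $\|Q\|_2\lesssim Y^{-1}\log^3N\le\log^{-2}N$.

\medskip\noindent\emph{Case 2: all $\lambda_k\le\Lambda$.}
Choose a smooth $\chi:\R\to[0,1]$ with $|\chi'|\lesssim1$ that equals $1$ on $[\log Y,\log 2N]$ and vanishes at distance at least $1$ from this interval. Put
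\[
G(v)=\chi(v)\sum_ka_k\ee(\lambda_ke^v),\qquad \widehat G(\tau)=\int_\R G(v)e^{-i\tau v}dv.
\]
Substituting $w=e^v$ and applying \eqref{eq:unit} on unit intervals gives
\begin{equation}\label{eq:G}
\int_\R|G|^2\lesssim\|a\|_2^2\log N,\qquad\int_\R|G'|^2\lesssim N^2\Lambda^2\|a\|_2^2\log N.
\end{equation}
For $t=e^v\in[1,2]$ we have $\sum_ka_kr(\lambda_kt)=\sum_{m\in\mathcal M}\frac{(-1)^m}mG(v+\log m)$. By Plancherel's theorem,
\[
\Big\|\sum_ka_kr(\lambda_kt)\Big\|^2\lesssim\int_\R|D(\tau)|^2|\widehat G(\tau)|^2d\tau,\qquad D(\tau)=\sum_{m\in\mathcal M}(-1)^mm^{-1+i\tau}.
\]
We always have $|D|\lesssim\log N$. Let $T=N^2\Lambda$. We split the integral into three ranges.

On $|\tau|>T$, the second bound in \eqref{eq:G} shows that the integral is $\lesssim N^{-2}\log^3N\,\|a\|_2^2$.

On $|\tau|\le\sqrt Y$, integration by parts gives
\[
|\widehat G(\tau)|\le\sum_k\frac{|a_k|}{2\pi\lambda_k}\int_\R\big|\big(\chi(v)e^{-(1+i\tau)v}\big)'\big|\,dv\lesssim\frac{1+|\tau|}Y\|a\|_2,
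\]
because $\sum_k\lambda_k^{-2}\le\pi^2/6$. This range contributes $\lesssim Y^{-1/2}\log^2N\,\|a\|_2^2$.

On $\sqrt Y<|\tau|\le T$, write $m=lp$ with $p$ the largest prime factor of $m$. Since $p$ is odd,
\[
D(\tau)=\sum_{l\le N}(-1)^ll^{-1+i\tau}\sum_{p\in J_l}p^{-1+i\tau},
\]
where each $J_l$ is a possibly empty subinterval of $(Y,N]$. By Lemma~\ref{lem:primes} and partial summation, the inner sum is
\[
\lesssim Y^{-1/2}\log N+Y^{\beta-1}\log^2(NT)\lesssim\log^{-4}N,
\]
as $\log(NT)\lesssim\log^2N$. So $|D|\lesssim\log^{-3}N$ here. By \eqref{eq:G}, this range contributes $\lesssim\log^{-5}N\,\|a\|_2^2$.

All three contributions are $\lesssim\log^{-2}N\,\|a\|_2^2$.
\end{proof}

\begin{theorem}\label{thm:saw}
For at most $n$ separated real numbers $\lambda_k\ge1$, intervals $I_k\subseteq[1,2]$ and real $a_k$,
\[
\Big\|\sum_ka_k\one_{I_k}(t)\,\psi(\lambda_kt)\Big\|\lesssim L_n\|a\|_2 .
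\]
Here $L_n=\log(n+16)$, or $L_n=\log\log(n+16)$ if \eqref{eq:Z} holds.
\end{theorem}

\begin{proof}
Let $N=n+16$. Since $\lambda_k\ge1$, \eqref{eq:fourier} gives $\|(\psi-\psi_N)(\lambda_kt)\|\lesssim N^{-1/2}$. Replacing $\psi$ by $\psi_N$ therefore costs $\lesssim N^{-1/2}\|a\|_1\le\|a\|_2$.

For each $m$ the numbers $m\lambda_k$ are separated. By Lemma~\ref{lem:sieve}, the $m$th harmonic contributes $\lesssim\|a\|_2/m$. Summing over $m\le N$ proves the bound with $\log N$.

Now assume \eqref{eq:Z}. We use the preceding estimate only for $m\notin\mathcal M$. By Mertens' theorem these harmonics contribute
\[
\lesssim\|a\|_2\prod_{p\le Y}(1-1/p)^{-1}\lesssim\|a\|_2\log\log N.
\]
It remains to bound $\sum_ka_k\one_{I_k}r(\lambda_kt)$. We do this by the Rademacher--Menshov device. The endpoints of the $I_k$ cut $[1,2]$ into at most $2n+1$ pieces. Group consecutive pieces into dyadic blocks, on $O(\log N)$ levels. Up to endpoints, each $I_k$ is a disjoint union of blocks, with at most two from each level.

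Let $\mathcal K_J$ be the set of $k$ whose decomposition uses the block $J$. Blocks on one level are disjoint. By Lemma~\ref{lem:rough}, the squared norm of the contribution of one level is at most
\[
\sum_J\Big\|\sum_{k\in\mathcal K_J}a_kr(\lambda_kt)\Big\|^2\lesssim\frac1{\log^2N}\sum_J\sum_{k\in\mathcal K_J}a_k^2\le\frac{2\|a\|_2^2}{\log^2N}.
\]
All levels together thus contribute $\lesssim\|a\|_2$.
\end{proof}

\subsection{Bounds for fixed data}
We turn to the scaled case. Let $\nu(d)$ be the largest number of indices $k$ for which $x_k\ne0$ and the $|x_k|$ lie in a common closed interval of length $d$. For the indices with $z_k\ne0$ we define the following quantities.

\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Quantity}&\textbf{Definition}\\
\hline
Spacing at the $k$th partial sum & $w_k=h(z_k)$\\
Summand in units of this spacing & $\lambda_k=|x_k|/w_k$\\
Size of the $k$th roundoff & $a_k=\min(w_k,|x_k|)$\\
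Collision sum & $\sigma^2=\sum_{|\lambda_j-\lambda_k|<1}a_ja_k$\\
\hline
\end{tabular}
\end{center}

The terms with $j=k$ in $\sigma^2$ add up to at most $4u^2\sum_kz_k^2$. This is, up to the constant, the quantity in the leading term of the Hallman--Ipsen bound \cite{HI}. The terms with $j\ne k$ account for pairs of steps whose roundoffs can move together as $t$ varies.

\begin{theorem}\label{thm:partial}
In the scaled case, $\|F\|\lesssim L_n\sigma$. If $nu\le1$ and $0<\delta<1$, then with probability at least $1-\delta$,
\[
|\hat z_n-tz_n|\lesssim\frac{L_n\,\sigma}{\sqrt\delta}+\frac{uS+nu^2W}{\delta}.
\]
Moreover, with $\nu_0=\nu(4u\max_k|z_k|)$,
\begin{equation}\label{eq:sigma}
\sigma\le4u\sqrt{\nu_0}\,\Big(\sum_{k=1}^nz_k^2\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
For integers $c\ge0$ define the cell $\mathcal C_c=\{k:c\le\lambda_k<c+1\}$, and let $\alpha_c=\sum_{k\in\mathcal C_c}a_k$. Then $\sum_c\alpha_c^2\le\sigma^2$.

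The function $H_k(t)=h(tz_k)$ equals $w_k$ on an interval $I_k$ and $2w_k$ on the complementary interval $I_k'$. In particular $|\Phi_k|\le\min(H_k/2,|X_k|)\le2a_k$. So the cells $c=0,1$ contribute at most $4\sigma$ to $|F|$.

If $\lambda_k\ge2$, then $a_k=w_k$, and almost everywhere
\[
\Phi_k/a_k=\operatorname{sign}(x_k)\big(\one_{I_k}\psi(\lambda_kt)+2\cdot\one_{I_k'}\psi(\lambda_kt/2)\big).
\]
Consider the nonempty cells with $c\ge2$ in one residue class modulo $3$, and choose one index $k(c)$ from each. The numbers $\lambda_{k(c)}$ are separated and at least $1$, and so are their halves. Two applications of Theorem~\ref{thm:saw} give
\[
\Big\|\sum_c\alpha_c\,\Phi_{k(c)}/a_{k(c)}\Big\|\lesssim L_n\sigma .
\]
Now average over the choices, taking $k(c)=k$ with weight $a_k/\alpha_c$. The average of the function inside the norm is $\sum_c\sum_{k\in\mathcal C_c}\Phi_k$. By convexity this sum obeys the same bound. Adding the three residue classes proves $\|F\|\lesssim L_n\sigma$.

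The probability bound follows from $\Delta_n=F+R$ and Lemma~\ref{lem:rem}. Apply Markov's inequality to $F^2$ and to $|R|$, each with failure probability $\delta/2$.

For \eqref{eq:sigma}, fix $k$ and a power of two $w\le w_k$. If $w_j=w$ and $|\lambda_j-\lambda_k|<1$, then $|x_j|$ lies in a fixed interval of length $2w\le4u\max_i|z_i|$. At most $\nu_0$ such $j$ have $a_j\ne0$. Summing over $w$ shows that the colliding $j$ with $w_j\le w_k$ satisfy $\sum_ja_j\le2\nu_0w_k$. By symmetry,
\[
\sigma^2\le4\nu_0\sum_kw_k^2\le16\nu_0u^2\sum_kz_k^2 .\qedhere
\]
\end{proof}

For example, suppose that $|x_k|\le1$, $|z_k|=O(\sqrt n)$, $\nu_0=O(1)$ and $n\le u^{-2/3}$. For fixed $\delta$ the bound is then $O(nuL_n)$. Up to $L_n$, this is the order found in \cite{HM20} for zero-mean random data under a stochastic model of roundoff.

When the error is measured against $\|x\|_1$, both the remainder and the restriction on $n$ can be removed.

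\begin{theorem}\label{thm:main}
In the scaled case let $\nu=\nu(4u\|x\|_1)$. For every $n$, every $u$ and every nonzero $x\in\R^n$,
\[
\big(\E|\hat z_n-tz_n|^2\big)^{1/2}\lesssim L_n\,u\sqrt{\nu n}\,\|x\|_1 .
\]
Here $L_n=\log(n+16)$, or $L_n=\log\log(n+16)$ if \eqref{eq:Z} holds. Consequently, if $z_n\ne0$ and $0<\delta<1$, then with probability at least $1-\delta$,
\[
\Big|\frac{\hat z_n-tz_n}{tz_n}\Big|\lesssim L_n\,u\sqrt{\frac{\nu n}{\delta}}\;\frac{\|x\|_1}{|z_n|}.
\]
\end{theorem}

\begin{proof}
Zero summands do not affect the computation, so we may assume there are none. At least $n/2$ of the $|x_k|$ lie in $[0,2S/n]$. This interval is covered by at most $1+1/(2nu)$ intervals of length $4uS$. Hence
\begin{equation}\label{eq:nu}
\nu\ge\frac{n^2u}{1+2nu}.
\end{equation}
If $nu>1$, then $\nu\ge n/3$ and $u\sqrt{\nu n}\ge1/2$. The bound then follows from $|\Delta_n|\lesssim S$.

If $nu\le1$, then $n^2u\le3\nu$, and Lemma~\ref{lem:rem} gives $\|R\|\lesssim uS\sqrt{\nu n}$. Also $\nu_0\le\nu$ and $\sum_kz_k^2\le nS^2$, so Theorem~\ref{thm:partial} gives $\|F\|\lesssim L_nuS\sqrt{\nu n}$.

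The last statement follows from Markov's inequality and $t\ge1$.
\end{proof}

In particular, if positive data are spread evenly enough that $\nu=O(1+n^2u)$, the root mean square relative error is $O\big(L_n(u\sqrt n+(nu)^{3/2})\big)$.

\subsection{Other one-parameter families}
Often the summands already depend on an input $t$, and no scaling is needed. The hypotheses below follow those of Koksma's equidistribution theorem \cite{Koksma}.

\begin{theorem}\label{thm:family}
Let $n\ge2$ and $nu\le1$, and let the $X_k$ be positive, regular and $C^2$. Suppose that for all $j\ne k$ we have $|X_j'-X_k'|\ge uS$ on $[1,2]$, and that $[1,2]$ splits into at most $K$ intervals on which $X_j'-X_k'$ is monotone. Then
\[
\|\Delta_n\|\lesssim u\sqrt n\,\log n\;S.
\]
\end{theorem}

\begin{proof}
Sums of positive regular functions are regular, so the standing assumptions hold. The order of the derivatives $X_k'$ does not depend on $t$. Let $\pi(k)\in\{0,\dots,n-1\}$ be the rank of $X_k'$ in increasing order. Then
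\[
X_k'\ge\pi(k)uS,\qquad|X_j'-X_k'|\ge|\pi(j)-\pi(k)|uS.
\]
Since $\sum_kX_k'(1)\le KS$, we get $n^2u\lesssim1$. Lemma~\ref{lem:rem} gives $\|R\|\lesssim u\sqrt n\,S$.

Fix a power of two $H\le2e^KuS$. Put $\phi_k=X_k/H$, and let $I_k$ be the possibly empty interval on which $H_k=H$. For $j\ne k$ and any interval $I\subseteq[1,2]$, integration by parts on each interval of monotonicity gives
\[
\Big|\int_I\ee\big(m(\phi_j-\phi_k)\big)\,dt\Big|\lesssim\frac1{m|\pi(j)-\pi(k)|}.
\]
Discard the index with $\pi(k)=0$, which changes $\sum_k\one_{I_k}\psi(\phi_k)$ by at most $1/2$. For the remaining indices, expanding the square gives
\[
\Big\|\sum_k\one_{I_k}\ee(m\phi_k)\Big\|^2\lesssim n\Big(1+\frac{\log n}m\Big).
\]
Taking square roots and summing with weights $1/m$ gives $\|\sum_k\one_{I_k}\psi_n(\phi_k)\|\lesssim\sqrt n\log n$.

Each remaining $\phi_k'$ is $\gtrsim1$ and varies by at most a factor $K^2e^K$. A change of variables in \eqref{eq:fourier} gives $\|(\psi-\psi_n)(\phi_k)\|\lesssim n^{-1/2}$. So the part of $F$ with spacing $H$ has norm $\lesssim H\sqrt n\log n$. Summing this geometric series over $H$ completes the proof.
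\end{proof}

An example is the softmax denominator $\sum_k\exp(t\xi_k)$, where the $\xi_k\in[1,2]$ are fixed and at least $2nu$ apart. Here $S\le e^2n$, the function $\xi e^{t\xi}$ has $\xi$-derivative at least $2e$, and $X_j''-X_k''$ has constant sign. So the theorem applies whenever the exponentials are computed with relative error $O(u)$.

\section{Extremal Examples}

The two examples below are in the scaled case and do not use \eqref{eq:Z}. The first adapts G\'al's extremal sets \cite{Gal}.

\begin{theorem}\label{thm:lower}
Let $m$ be larger than an absolute constant, let $\nu\ge1$, $n=\nu m+1$ and $u\le n^{-4}$. There is a vector $x$ of $n$ positive floating point numbers with $\nu(4u\|x\|_1)=\nu$ and
\[
\big(\E|\hat z_n-tz_n|^2\big)^{1/2}\gtrsim u\sqrt{\nu n}\,\log\log m\;\|x\|_1 .
\]
\end{theorem}

\begin{proof}
Put $y=(\log m)^{1/4}$, $\ell=\lceil y\rceil$ and $P=\prod_{2<p\le y}p^{\ell-1}=m^{o(1)}$. Let $\mathcal D$ be the set of divisors of $P$. The numbers
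\[
(1+2Pj)\,d,\qquad d\in\mathcal D,\quad0\le j<\lfloor m/|\mathcal D|\rfloor,
\]
are odd, distinct and at most $m^{3/2}$. Complete them to a set $\mathcal G$ of $m$ odd integers in $[1,m^{3/2}]$.

For odd positive $b$ and $b'$, Parseval's identity gives
\[
\E\,\psi(5bt)\psi(5b't)=\frac{\gcd(b,b')^2}{12\,bb'}.
\]
All these terms are positive. Keeping only the pairs with the same $j$, and using multiplicativity and Mertens' theorem, we obtain
\begin{align}
12\Big\|\sum_{b\in\mathcal G}\psi(5bt)\Big\|^2
&\ge\Big\lfloor\frac m{|\mathcal D|}\Big\rfloor\prod_{2<p\le y}\ \sum_{i,i'=0}^{\ell-1}p^{-|i-i'|}\notag\\
&\ge\frac m2\prod_{2<p\le y}\Big(1+\frac{2(1-1/\ell)}p\Big)\gtrsim m(\log\log m)^2.\label{eq:gal}
\end{align}

Let $x_1=1$. Let the other entries be the numbers $10ub$, $b\in\mathcal G$, each repeated $\nu$ times. They are floating point numbers because $5b<1/u$. Their sum $\rho$ is at most $10un^{5/2}\le1/n$. So $1\le S\le2$. Distinct entries differ by at least $20u>4uS$, which gives $\nu(4uS)=\nu$.

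For $t<2/(1+\rho)$ every $H_k$ equals $2u$, and then
\[
F=2u\nu\sum_{b\in\mathcal G}\psi(5bt)+O(u).
\]
The other values of $t$ have probability at most $2/n$. There both $F$ and the main term are $O(nu)$. Lemma~\ref{lem:rem} gives $\|R\|\lesssim u\sqrt n$. Altogether,
\[
\Big\|\Delta_n-2u\nu\sum_{b\in\mathcal G}\psi(5bt)\Big\|\lesssim u\sqrt n .
\]
By \eqref{eq:gal} the main term has norm $\gtrsim u\nu\sqrt m\log\log m$. Since $\nu\sqrt m=\sqrt{\nu(n-1)}$, it dominates for large $m$.
\end{proof}

Other lengths $n$ are reached by appending zeros. Thus, under \eqref{eq:Z}, for large $n$, $u\le n^{-4}$ and $\nu\le\sqrt n$, the largest root mean square error over vectors of multiplicity $\nu$, relative to $\|x\|_1$, has exactly the order
\[
u\sqrt{\nu n}\,\log\log n .
\]
The second example concerns the failure probability.

\begin{theorem}\label{thm:tail}
Let $n$ be larger than an absolute constant, and let $u\le n^{-4}$. Take $x_1=1$ and $x_{k+1}=10uk$ for $1\le k<n$. Then $S\le2$ and $\nu(4uS)=1$, but
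\[
\Pr\big(|\hat z_n-tz_n|\ge nu/10\big)\ge\frac1{40n}.
\]
\end{theorem}

\begin{proof}
We have $S\le1+5un^2\le2$, and the entries differ by at least $10u>4uS$. Let $t=1+s$ with $1/(40n)\le s\le1/(20n)$. Then $\hat z_1\in[1,1.1]$ and $\Delta_1=O(u)$. All later sums, before and after rounding, stay in $[1,2)$, where the spacing is $2u$. Moreover
\[
\frac{\hat x_{k+1}}{2u}=5k+5ks+O(nu),\qquad0<5ks\le\frac14 .
\]
So step $k+1$ increases the computed sum by exactly $10uk$, and its error is $-10uks$. Hence $|\Delta_n|\ge5usn(n-1)-O(u)\ge nu/10$.
\end{proof}

Take $\delta=1/(80n)$. A bound of the form $g(\delta)L_nu\sqrt n\,\|x\|_1$ for this vector needs $g(\delta)\gtrsim\delta^{-1/2}/L_n$. The exponent of $\delta$ in Theorem~\ref{thm:main} is therefore best possible. In particular, the logarithmic dependence on $\delta$ in \eqref{eq:model} fails in this setting, even for separated data in arbitrarily high precision.

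\section{Conclusion and Future Work}

For any fixed vector and most units of measurement, sequential summation under round to nearest obeys the square root rule up to the factor $\sqrt\nu\,L_n$. The multiplicity $\nu$ can be found by sorting the data.

The theorem also locates the failure reported in \cite{Rhyne}. For data in $[0,1]$, all nonzero summands count towards $\nu$ once $4u\|x\|_1\ge1$. Then \eqref{eq:intro} promises nothing beyond the worst case bound. For uniform data this happens near $n=1/(2u)$, which is about $10^3$ in half precision and $8\cdot10^6$ in single precision. The half precision experiment in \cite{Rhyne} goes well past this point, into the range where the sum stagnates \cite{HM19}. The plotted single precision experiments stop at $n=10^6$.

\paragraph{Issues}
Our bounds concern most real values of $t$ and do not certify a particular one. We have not made the constants explicit, and those obtained from \eqref{eq:Z} are large. By \eqref{eq:nu}, a bounded $\nu$ requires that the number of nonzero summands be $O(u^{-1/2})$. Beyond that size Theorem~\ref{thm:main} remains valid, but it does not exploit cancellation among nearly equal summands, which may occur for particular vectors. It would be useful to know which further conditions on the data restore sub-Gaussian tails.

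\begin{thebibliography}{99}

\bibitem{ABS} C.~Aistleitner, I.~Berkes and K.~Seip, \emph{GCD sums from Poisson integrals and systems of dilated functions}, J. Eur. Math. Soc., 17 (2015), pp.~1517--1546.

\bibitem{AEM} C.~Aistleitner, D.~El-Baz and M.~Munsch, \emph{A pair correlation problem, and counting lattice points with the zeta function}, Geom. Funct. Anal., 31 (2021), pp.~483--512.

\bibitem{CHM} M.~P. Connolly, N.~J. Higham and T.~Mary, \emph{Stochastic rounding and its probabilistic backward error analysis}, SIAM J. Sci. Comput., 43 (2021), pp.~A566--A585.

\bibitem{CDRS} G.~Constantinides, F.~Dahlqvist, Z.~Rakamari\'c and R.~Salvia, \emph{Rigorous roundoff error analysis of probabilistic floating-point computations}, arXiv:2105.13217, 2021.

\bibitem{DN} J.~Demmel and H.~D. Nguyen, \emph{Fast reproducible floating-point summation}, in 21st IEEE Symposium on Computer Arithmetic, 2013.

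\bibitem{Gal} I.~S. G\'al, \emph{A theorem concerning Diophantine approximations}, Nieuw Arch. Wiskunde, 23 (1949), pp.~13--38.

\bibitem{Grafakos} L.~Grafakos, \emph{Modern Fourier Analysis}, 3rd ed., Springer, 2014.

\bibitem{HI} E.~Hallman and I.~C.~F. Ipsen, \emph{Precision-aware deterministic and probabilistic error bounds for floating point summation}, Numer. Math., 155 (2023), pp.~83--119.

\bibitem{HM19} N.~J. Higham and T.~Mary, \emph{A new approach to probabilistic rounding error analysis}, SIAM J. Sci. Comput., 41 (2019), pp.~A2815--A2835.

\bibitem{HM20} N.~J. Higham and T.~Mary, \emph{Sharper probabilistic backward error analysis for basic linear algebra kernels with random data}, SIAM J. Sci. Comput., 42 (2020), pp.~A3427--A3446.

\bibitem{IZ} I.~C.~F. Ipsen and H.~Zhou, \emph{Probabilistic error analysis for inner products}, SIAM J. Matrix Anal. Appl., 41 (2020), pp.~1726--1741.

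\bibitem{Kahan} W.~Kahan, \emph{The improbability of probabilistic error analyses for numerical computations}, lecture notes, 1996.

\bibitem{Koksma} J.~F. Koksma, \emph{Ein mengentheoretischer Satz \"uber die Gleichverteilung modulo Eins}, Compositio Math., 2 (1935), pp.~250--258.

\bibitem{LR} M.~Lewko and M.~Radziwi\l\l, \emph{Refinements of G\'al's theorem and applications}, Adv. Math., 305 (2017), pp.~280--297.

\bibitem{Montgomery} H.~L. Montgomery, \emph{Maximal variants of the large sieve}, J. Fac. Sci. Univ. Tokyo Sect. IA Math., 28 (1982), pp.~805--812.

\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan, \emph{Multiplicative Number Theory I: Classical Theory}, Cambridge University Press, 2007.

\bibitem{QRH} OpenAI, \emph{The quasi-Riemann hypothesis: a zero-free half-plane $\Re s>7/8$}, preprint, September 2026, \texttt{github.com/openai/math}.

\bibitem{Rhyne} J.~Rhyne, \emph{Probabilistic error analysis for sequential summation of real floating point numbers}, arXiv:2101.11738, 2021.

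\bibitem{Sao} P.~Sao, N.~Miniskar, P.~Valero-Lara, K.~Teranishi and S.~Seal, \emph{A second-moment theory for floating-point reduction trees}, arXiv:2607.18758, 2026.

\bibitem{Wilkinson} J.~H. Wilkinson, \emph{Rounding Errors in Algebraic Processes}, Prentice-Hall, 1963.

\end{thebibliography}
\end{document}
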